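\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tO}{\tilde O}
\newcommand{\tN}{\tilde N}
\newcommand{\hP}{\hat P}
\newcommand{\OP}{\mbox{SDP-OP}}
\newcommand{\VBOP}{\mbox{VB-SDP-OP}}

\title{Differentially Private Average-Reward Reinforcement Learning\\ in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an average-reward Markov decision process can be learned along a single trajectory, with $(\eps,\delta)$-differential privacy in the shuffle model, at a regret of
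\[
\tO\left(\sqrt{HSAT}+\poly(S,A)\cdot\min\left\{\frac D\eps,\ \Big(\frac H\eps\Big)^{2/3}T^{1/3}\right\}\right).
\]
Here $T$ is the number of users, $S$ and $A$ are the numbers of states and actions, $H$ bounds the span of the optimal bias, and $D\le\infty$ bounds the diameter. The first term is the non-private minimax regret. We prove that the bound is optimal in $H$, $D$, $T$ and $\eps$ simultaneously, up to logarithms and the factor $\poly(S,A)$ in the second term. In the centralized model we replace the minimum by $H/\eps$. Thus the diameter, which is not needed without privacy or with a trusted server, governs the cost of privacy with a shuffler.
\end{abstract}

\section{Introduction}

In \emph{average-reward reinforcement learning} an agent controls an unknown Markov decision process (MDP) for $T$ steps, and the process is never reset. The regret compares the agent's total reward with $T$ times the best long-run average reward. Besides the numbers $S$ of states and $A$ of actions, two parameters measure the difficulty. The \emph{diameter} $D$ is the expected time needed to travel between states. The \emph{bias span} $H\le D$ is the largest advantage, in total reward, of one starting state over another. Early regret bounds depended on $D$~\cite{JOA}. Later work removed this dependence, and for known $H$ the minimax regret is $\tilde\Theta(\sqrt{HSAT})$ up to lower-order terms, even when $D$ is infinite~\cite{BT,FPLO,ZJ,BZ,ZZC}.

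We consider the case in which every step belongs to a different person. For example, in a service with limited capacity each arriving customer finds the system in some state, receives an offer, and accepts or declines it, which changes the state for the next customer. The operator wants a good policy, and the record of each interaction is sensitive.

\emph{Differential privacy} (DP)~\cite{DMNS} can be enforced by a trusted server (the \emph{centralized} model), by each user alone (the \emph{local} model), or with the help of a shuffler that anonymizes messages (the \emph{shuffle} model~\cite{Prochlo,CSUZZ,EFMRTT}). Tenenbaum, Kaplan, Mansour and Stemmer~\cite{TKMS21} brought the shuffle model to online learning. In their setting users arrive in disjoint batches, each user speaks once, and the server fixes the size of a batch before it begins. For multi-armed bandits, which are MDPs with one state, they showed that doubling the batch size makes the cost of privacy an additive $\tO(A/\eps)$, nearly as in the centralized model. They asked about extensions to MDPs.

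Without resets, long batches are dangerous. In the middle of a batch the process may drift into a region where the current policy is bad, and the server cannot react until the batch ends. Short batches avoid this, but each batch adds its own noise. We determine the cost of this conflict. Table~\ref{tab} lists the results.

\begin{table}[ht]
\caption{Regret for average-reward MDPs. Logarithmic factors are omitted, and all bounds are capped at $T$. The last row holds in the parameter range of Corollary~\ref{cor:lb}.}
\label{tab}
\centering
\begin{tabular}{ll}
\toprule
\textbf{Privacy model}&\textbf{Regret}\\
\midrule
None (minimax, large $T$)~\cite{JOA,ZJ,BZ}&$\sqrt{HSAT}$\\
Centralized, upper bound (ours)&$\sqrt{HSAT}+\poly(S,A)\cdot H/\eps$\\
Local, upper bound (ours)&$\poly(S,A)\cdot H\sqrt T/\eps$\\
Shuffle, upper bound (ours)&$\sqrt{HSAT}+\poly(S,A)\cdot\min\{D/\eps,\ (H/\eps)^{2/3}T^{1/3}\}$\\
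Shuffle, lower bound (ours)&$\sqrt{HSAT}+\min\{D/\eps,\ (H/\eps)^{2/3}T^{1/3}\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

We give two shuffle-private algorithms. Both run in polynomial time and see the data only through private binary sums. They assume that $T$ and the bounds $H$ and $D$ are known. We are not aware of earlier private regret bounds for this problem in any of the three models.

The first algorithm, \emph{Shuffle Differentially Private Optimistic Planning} (\OP), uses batches of one size. It works for all weakly communicating MDPs, and adds $\tO(\poly(S,A)(H/\eps)^{2/3}T^{1/3})$ to the minimax regret (Corollary~\ref{cor:fixed}). Its analysis also gives the centralized and local rows of the table.

The second, \emph{Variable Batch} \OP\ (\VBOP), adds only $\tO(\poly(S,A)D/\eps)$ (Corollary~\ref{cor:vb}). Before it doubles the batch length, it tests its policy from every state in which the process can spend a substantial fraction of the time. It does so although the server does not know the transitions and never observes the current state. Its number of batches is polylogarithmic in $T$.

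We then prove that the better of the two algorithms is optimal, up to logarithms and the factor $\poly(S,A)$ (Theorem~\ref{thm:lb} and Corollary~\ref{cor:lb}). The lower bound allows adaptive batch sizes and arbitrary private mechanisms in each batch. It separates the shuffle and centralized models in a stationary environment. For instance, let $S,A,H$ be polylogarithmic in $T$, and let $D=T$, $\eps=T^{-1/2}$ and $\delta=1/T$. The centralized regret is then $\tO(\sqrt T)$, while the minimax shuffle regret is $\tilde\Theta(T^{2/3})$.

\subsection{Related work}

Private reinforcement learning has been studied for episodic MDPs, where a user is a whole episode and the state is reset between users. There are results with a trusted server~\cite{VBKW,QW,HZ}, in the local model~\cite{GPPP,Richard} and in the shuffle model~\cite{Bai}. With resets, the episodes of a batch are independent, so the drift described above does not occur.

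Shuffle-private linear contextual bandits were studied in~\cite{CZ,TKMS23}. Tenenbaum et al.~\cite{TKMS23} also proved that continual counting with one shuffler has worst-case error $\tilde\Theta(T^{1/3})$. Their trade-off between the length and the number of batches is the origin of the exponent $1/3$ here. Our lower bound must produce this trade-off with a small stationary MDP, against a learner that can steer it.

Our planner combines known non-private ideas. The span constraint comes from~\cite{BT,FPLO}. The bonus proportional to the inverse visit count is the quasi-optimism of Lee and Oh~\cite{LO}. The self-bounding variance argument follows Zhang, Ji and Du~\cite{ZJD} and its infinite-horizon use by Zamir, Zurek and Chen~\cite{ZZC}. Our epochs are a variant of the doubling rule of~\cite{JOA}, and combination locks are a standard device in lower bounds for exploration. The new ingredients are the test that makes long batches safe and the lower bound construction and its analysis.

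\section{Background and preliminaries}

Throughout, $\eps,\delta\in(0,1)$ and $L=2\ln(5SAT)$. The notation $\tO$ hides factors polylogarithmic in $S,A,T$ and $1/\delta$.

\subsection{Shuffle-model privacy}

In a shuffle mechanism, each of $m$ users turns its datum into messages using fresh random coins, and the server receives all the messages in a uniformly random order. Write $\mathcal M(X)$ for what it receives on input $X$. The mechanism is \emph{$(\eps,\delta)$-shuffle differentially private} (SDP) if
\[
\Pr[\mathcal M(X)\in F]\le e^\eps\Pr[\mathcal M(X')\in F]+\delta
\]
for all events $F$ and all $X,X'$ that differ in one datum. We use one such mechanism.

\begin{lemma}[{\cite[Appendix A]{TKMS21}}]\label{lem:sum}
For every $m$ there is an $(\eps,\delta)$-SDP mechanism $M_{sum}$ on $m$ bits from which the server computes the sum of the bits plus $Y-\E Y$. Here $Y$ is binomial, is independent of the input, and has $\E Y\le96\ln(2/\delta)/\eps^2$.
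\end{lemma}

\subsection{Shuffle-model MDPs}

\paragraph{Model and objective}
Taking action $a$ in state $s$ produces an \emph{outcome} $o=(r,s')$, consisting of a reward $r\in\{0,1\}$ and a next state, with an unknown law $P_{sa}$.\footnote{Rewards in $[0,1]$ reduce to this case by randomized rounding.} For a function $\phi$ of the outcome, $P_{sa}\phi$ and $\Var_{sa}(\phi)$ are its mean and variance. A function of states is applied to $s'$. The process starts in an arbitrary state, and the following is repeated until $T$ users have acted.
\begin{enumerate}
\item The server chooses a batch size $m$, an $m$-user mechanism, and a decision rule for each of the next $m$ users. A decision rule maps states to distributions over actions.
\item The users act in turn. User $t$ sees $s_t$, draws $a_t$ from its rule, and sees $o_t=(r_t,s_{t+1})$. Its datum is the tuple $(s_t,a_t,o_t)$.
\item The server receives the output of the mechanism on the $m$ tuples, and nothing else.
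\end{enumerate}

We assume that the MDP is weakly communicating. A \emph{task} is a function $g$ from outcomes to $[0,1]$. For every task there are a gain $\rho_g\in[0,1]$ and a bias $h_g$ with
\begin{equation}\label{eq:bellman}
\rho_g+h_g(s)=\max_aP_{sa}(g+h_g)\qquad\text{for all }s,
\end{equation}
and $\rho_g$ is the best long-run average of $g$~\cite{Puterman}. We normalize $\min h_g=0$. The \emph{main task} is $g_0(r,s')=r$. We write $\rho^*$ for its gain and assume $\max h_{g_0}\le H$, where $H\ge1$. The regret is
\[
R(T)=T\rho^*-\E\sum_{t=1}^Tr_t .
\]

The diameter is at most $D$ if every state can be reached from every other state, by some strategy, in expected time at most $D$. By~\eqref{eq:bellman}, under any strategy $\sum_{i\le t}(g(o_i)-\rho_g)+h_g(s_{t+1})$ is a supermartingale with bounded increments. Stopping it upon travelling from a minimizer of $h_g$ to a maximizer gives $\max h_g\le\rho_gD$, as in~\cite{BT}. So we may assume $H\le D$. Stopping it at any bounded stopping time $\kappa$ then gives
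\begin{equation}\label{eq:super}
\E\sum_{t\le\kappa}g(o_t)\le\rho_g(\E\kappa+D).
\end{equation}

\paragraph{Privacy}
Following~\cite{TKMS21}, an algorithm is $(\eps,\delta)$-SDP if the mechanism of every batch is $(\eps,\delta)$-SDP as a function of the tuples. Batches of size one give the local model. In the centralized model the server sees the tuples, and the sequence of decision rules must be differentially private. All three are event-level guarantees. They protect the record of one interaction, and do not conceal its influence on the states that later users meet.

\subsection{Concentration bounds}

We use Bernstein's inequality in the following form.

\begin{lemma}\label{lem:bern}
Consider $N$ iid variables with variance $V$ and values in an interval of length $B$. With probability at least $1-2e^{-L}$, their average is within $\sqrt{2VL/N}+BL/N$ of their mean.
\end{lemma}

A binomial $Y$ satisfies $\E e^{\theta(Y-\E Y)}\le e^{(e^\theta-1-\theta)\E Y}\le e^{\theta^2\E Y}$ for $|\theta|\le1$. This is the only property of the error of $M_{sum}$ that we need.

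\section{Differentially private MDP learning in the shuffle model}

\subsection{Private estimates and optimistic planning}

This subsection describes the parts shared by the two algorithms.

\paragraph{Counts}
In each batch we run one copy of $M_{sum}$ with parameters $(\eps/2,\delta/2)$ for each of the $2S^2A$ cells $(s,a,o)$. A user's bit indicates whether its tuple is that cell, and messages are labelled by the cell. Changing one tuple affects two independent copies, so the batch is $(\eps,\delta)$-SDP. This proves the privacy of both algorithms.

Let $N(s,a,o)$ be the true counts over all completed batches, and let $\tN(s,a,o)$ be the sums of the private estimates. Omitting $o$ means summing over it. Each algorithm specifies a bound $M$ on its number of batches, and we set
\[
\sigma=\frac{\sqrt{384\ln(4/\delta)}}{\eps},\qquad\nu=4S^2AL\sigma\sqrt M .
\]
Note that $\nu\ge2SL$. The counts are \emph{close} if $\|\tN-N\|_1\le\nu$. With $\tN^+$ the cellwise positive part of $\tN$, the server's \emph{estimate} is
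\[
\hP_{sa}(o)=\frac{\tN^+(s,a,o)}{\tN^+(s,a)},\qquad w(s,a)=\frac1{\tN^+(s,a)+3\nu},
\]
where $\hP_{sa}$ is an arbitrary distribution if its denominator is zero. Close counts give
\begin{equation}\label{eq:w}
N(s,a)+2\nu\le1/w(s,a)\le N(s,a)+4\nu .
\end{equation}

\paragraph{Epochs}
Batches are grouped into epochs. The estimate is computed at the start of an epoch and is frozen during it. The \emph{load} of a set of steps in the epoch is the sum of $w(s_t,a_t)$ over these steps. The \emph{noisy load} of the epoch is $\sum_{s,a}w(s,a)(\tN(s,a)-\tN_{\rm start}(s,a))$. The epoch ends after the first batch at which its noisy load is at least $2$.

\begin{lemma}\label{lem:epochs}
As long as the counts have been close after every batch, an epoch that continues past a batch has load less than $3$ up to that point, and at most $K=\lceil SA\log_2(1+T)\rceil+1$ epochs have started.
\end{lemma}
\begin{proof}
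The noisy and true loads differ by at most $2\nu\max w\le1$. This gives the first claim, and shows that a completed epoch has load at least $1$. If such an epoch visits $(s,a)$ exactly $v(s,a)$ times, it multiplies $\prod_{s,a}(N(s,a)+2\nu)$ by at least
\[
1+\sum_{s,a}\frac{v(s,a)}{N_{\rm start}(s,a)+2\nu}\ge1+\sum_{s,a}v(s,a)w(s,a)\ge2,
\]
where we used~\eqref{eq:w}. Over the whole run the product grows by a factor of at most $(1+T)^{SA}$.
\end{proof}

\paragraph{Planning}
Each task $g$ that we use comes with a bound $H_g\ge\max\{1,\max h_g\}$ and a parameter $\lambda_g\in(0,1/H_g]$. Put $\beta_g=54L/\lambda_g+30H_g\nu$. Call a number $\rho\le1$ \emph{feasible} if there are $f\in[0,2H_g]^S$ and a deterministic policy $\pi$ such that
\begin{equation}\label{eq:plan}
\rho+f(s)\le\hP_{s,\pi(s)}(g+f)+\beta_g\,w(s,\pi(s))\qquad\text{for all }s.
\end{equation}
To \emph{plan for $g$} is to find such a triple $(\rho,f,\pi)$ with $\rho$ within $\lambda_g$ of the largest feasible value. Appendix~\ref{app} does this in polynomial time. For the main task we use $H_{g_0}=H$ and $\lambda_0=\min\{1/H,\sqrt{KL/(HT)}\}$, and we write $\beta_0$ for $\beta_{g_0}$. Since $K=O(SAL)$ and $L\le\nu$,
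\begin{equation}\label{eq:tune}
\lambda_0HT+K\beta_0=O\big(L\sqrt{HSAT}+KH\nu\big).
\end{equation}

\begin{definition}
An estimate is \emph{accurate} if for all $s,a$, all $\gamma>0$, and all functions $\phi$ with values in an interval of length $B$,
\begin{equation}\label{eq:acc}
|(\hP_{sa}-P_{sa})\phi|\le\gamma\Var_{sa}(\phi)+(3\Lambda/\gamma+10B\nu)\,w(s,a).
\end{equation}
Here $\Lambda=L$ if $\phi$ is $g+h_g$ or $g+h_g+\lambda_gh_g^2$ for a task $g$ in use, and $\Lambda=\nu$ otherwise.
\end{definition}

\begin{lemma}\label{lem:clean}
Suppose that at most $S+1$ fixed tasks are used. With probability at least $1-16S^2ATe^{-L}$, at the start and after each of the first $M$ batches, the counts are close and the estimate is accurate.
\end{lemma}
\begin{proof}
Fix a cell. Given the past, the error of a batch is a centered binomial whose mean before centering is at most $\sigma^2$, whatever the batch size. So for $\theta=1/(\sigma\sqrt M)$, the total error $Z$ of the first $j\le M$ batches satisfies $\E e^{\pm\theta Z}\le e$. Hence $|Z|\le(L+1)\sigma\sqrt M\le\nu/(2S^2A)$ except with probability $2e^{-L}$. There are $2S^2A$ cells and at most $T$ values of $j$.

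Next, give each pair $(s,a)$ a tape of iid outcomes. Apply Lemma~\ref{lem:bern} to each prefix of length at most $T$ of each tape, for the at most $2(S+1)$ special functions and for the $2S$ indicators of outcomes. All these bounds hold except with probability $12S^2ATe^{-L}$.

It remains to deduce~\eqref{eq:acc}. Fix $(s,a)$ and drop it from the notation. If $N\le\nu$, then $5\nu w\ge1$ by~\eqref{eq:w}, and~\eqref{eq:acc} is trivial. Otherwise $1/N\le5w$. Let $\bar P$ be the true empirical distribution. Then $\|\hP-\bar P\|_1\le2\nu/N$, so $|(\hP-\bar P)\phi|\le5B\nu w$. We also have
\[
|(\bar P-P)\phi|\le\sqrt{2\Var(\phi)\Lambda/N}+B\Lambda/N .
\]
For a special function this is Lemma~\ref{lem:bern}. For any other function it follows from
\[
|(\bar P-P)\phi|\le\sum_o\Big(\sqrt{2P(o)L/N}+L/N\Big)\,|\phi(o)-P\phi|,
\]
the Cauchy--Schwarz inequality, and $2SL\le\nu$. Finally, $\sqrt{2\Var(\phi)\Lambda/N}\le\gamma\Var(\phi)+\Lambda/(2\gamma N)$, and $B\Lambda/N\le5B\nu w$.
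\end{proof}

The next lemma bounds the regret of a planned policy by the load that it generates. It holds for every starting state and stopping rule, so we may cut a run into pieces at times that the server cannot observe.

\begin{lemma}\label{lem:stretch}
Let $\pi$ be planned for $g$ from an accurate estimate. Run $\pi$ from any state for $\kappa$ steps, where $\kappa$ is a bounded, possibly randomized, stopping time. Let $W$ be the load of these steps. Then
\[
\E\sum_{t\le\kappa}(\rho_g-g(o_t))\le8H_g+17\lambda_gH_g\,\E\kappa+8\beta_g\,\E W .
\]
\end{lemma}
\begin{proof}
We drop the subscript $g$ from $h,H,\lambda,\beta$. We first show that the planned gain $\rho$ is almost optimistic, and then bound the total estimation error in terms of itself.

Let $h^\circ=h+\lambda h^2$, which has values in $[0,2H]$. Fix $s$, and let $P,\hP,\Var,w$ refer to an action that attains the maximum in~\eqref{eq:bellman}. Then $|Ph-h(s)|\le1$, so $P(h^2)\ge h(s)^2-2H+\Var(h)$, and
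\[
P(g+h^\circ)\ge\rho_g+h^\circ(s)-2\lambda H+\lambda\Var(h).
\]
The map $x\mapsto x+\lambda x^2$ is $3$-Lipschitz on $[0,H]$, so $\Var(g+h^\circ)\le\frac12+18\Var(h)$. By~\eqref{eq:acc} with $\gamma=\lambda/18$ and $B=3H$,
\[
\hP(g+h^\circ)+\beta w\ge P(g+h^\circ)-\tfrac\lambda{18}\Var(g+h^\circ)\ge\rho_g-3\lambda H+h^\circ(s).
\]
Thus $\rho_g-3\lambda H$ is feasible, and $\rho\ge\rho_g-4\lambda H$.

From now on $P,\hP,\Var,w$ refer to $(s,\pi(s))$. Let $d=f-h+H$, which has values in $[0,3H]$. We have $(\hP-P)(g+f)=(\hP-P)(g+h)+(\hP-P)d$. Apply~\eqref{eq:acc} to $g+h$ with $\gamma=\lambda$ and $B=2H$, and to $d$ with $\gamma=1/(12H)$ and $B=3H$. The coefficients of $w$ add up to at most $3L/\lambda+86H\nu\le3\beta$. So~\eqref{eq:plan} gives
\begin{equation}\label{eq:e}
\rho_g+f(s)\le P(g+f)+e(s),\qquad e(s):=4\lambda H+\lambda\Var(g+h)+\frac{\Var(d)}{12H}+4\beta w .
\end{equation}
By~\eqref{eq:bellman}, $\rho_g+h(s)\ge P(g+h)$. This implies both $d(s)\le Pd+e(s)$ and $H-h(s)\le P(H-h)+1$.

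Suppose that a function $\psi$ with values in $[0,B]$ satisfies $\psi(s)\le P\psi+c(s)$, where $c\ge0$. Then $\Var(\psi)\le P(\psi^2)-\psi(s)^2+2Bc(s)$. The first two terms telescope in expectation, so
\[
\E\sum_{t\le\kappa}\Var_{s_ta_t}(\psi)\le B^2+2B\,\E\sum_{t\le\kappa}c(s_t).
\]
Let $\mathcal E=\E\sum_{t\le\kappa}e(s_t)$. The expected sum of variances is therefore at most $9H^2+6H\mathcal E$ for $d$, and at most $H^2+2H\E\kappa$ for $h$. Since $\Var(g+h)\le\frac12+2\Var(h)$,
\[
\mathcal E\le4\lambda H\E\kappa+\lambda\big(\tfrac12\E\kappa+2H^2+4H\E\kappa\big)+\tfrac34H+\tfrac12\mathcal E+4\beta\E W .
\]
Using $\lambda H\le1\le H$, we get $\mathcal E\le6H+17\lambda H\E\kappa+8\beta\E W$. Summing~\eqref{eq:e} along the run bounds the quantity in the lemma by $2H+\mathcal E$.
\end{proof}

\subsection{\OP: Shuffle Differentially Private Optimistic Planning}

\subsubsection{Algorithm outline}

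The first algorithm has a fixed batch size $m$ and uses $M=\lceil T/m\rceil$.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: \OP.} Repeat the following epoch until $T$ users have acted.
\begin{enumerate}
\item Compute the estimate $(\hP,w)$, and plan a policy $\pi_0$ for the main task.
\item Run a batch of $m$ users who all follow $\pi_0$, and update $\tN$.
\item If the noisy load of the epoch is at least $2$, end the epoch. Otherwise return to step 2.
\end{enumerate}}}\end{center}

\subsubsection{Analysis}

\begin{theorem}\label{thm:fixed}
\OP\ is $(\eps,\delta)$-SDP and has regret $O\big(L\sqrt{HSAT}+SAL\,(m+H\nu)\big)$, where $\nu=4S^2AL\sigma\sqrt{\lceil T/m\rceil}$.
\end{theorem}
\begin{proof}
Stop the run at the first batch boundary at which the counts are not close or the estimate is not accurate. By Lemma~\ref{lem:clean} this happens with probability at most $1/T$, so the omitted steps contribute at most $1$ to the regret.

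The stopped run has at most $K$ epochs. In each, apply Lemma~\ref{lem:stretch}, conditionally on the past, until the load reaches $3$ or the epoch or the run ends. These steps have load at most $4$. By Lemma~\ref{lem:epochs}, the remaining steps of the epoch all lie in one batch, so they cost at most $m$. Therefore
\[
R(T)\le1+17\lambda_0HT+K(8H+32\beta_0+m),
\]
and~\eqref{eq:tune} completes the proof.
\end{proof}

\begin{corollary}\label{cor:fixed}
The following regrets are achievable, whatever the diameter.
\begin{enumerate}
\item Shuffle $(\eps,\delta)$-DP: $\tO\big(\sqrt{HSAT}+S^{7/3}A^{5/3}(H/\eps)^{2/3}T^{1/3}\big)$.
\item Local $(\eps,\delta)$-DP: $\tO\big(S^3A^2H\sqrt T/\eps\big)$.
\item Centralized $(\eps,0)$-DP: $\tO\big(\sqrt{HSAT}+S^3A^2H/\eps\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first item take $m=\lceil(HS^2AL\sigma)^{2/3}T^{1/3}\rceil$. If $m\le T$ then $H\nu=O(m)$, and otherwise the regret is trivially at most $m$. For the second take $m=1$.

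For the third take $m=1$, and maintain each cell of $\tN$ with the $(\eps/2)$-private binary tree counter~\cite{DNPR,CSS}. A counter uses at most $2T$ Laplace variables of scale $O(L/\eps)$, and each error is a sum of $O(L)$ of them. So the counts are always close for some $\nu=\Theta(S^2AL^3/\eps)$, except with probability $4S^2ATe^{-L}$. The rest of the analysis used only closeness and $\nu\ge2SL$.
\end{proof}

\subsection{\VBOP: Variable Batch Shuffle Differentially Private Optimistic Planning}

We now assume $D<\infty$ and remove the factor $T^{1/3}$. Two natural attempts fail.

The first is to double the batch size for as long as the load stays small, in the spirit of~\cite{TKMS21}. But a policy can have a small load for $T/2$ steps and then fall into an unfamiliar region for the rest of a huge batch. The second is to test the policy from every state before doubling. But neither the server nor a later user can tell that the desired state was reached, and some states cannot be occupied at a prescribed time with any substantial probability.

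The solution is to test only from the states that can be occupied often. For a state $z$ define the task $g_z(r,s')=\mathbf 1[s'=z]$, with gain $\rho_z$. Call $z$ \emph{heavy} if $\rho_z\ge1/(2S)$. We will see that pursuing $g_z$ for a random number of steps has a fair chance of either ending at $z$ or ending the epoch, when $z$ is heavy. We will also see that no policy can avoid the heavy states for long. The algorithm does not need to know which states are heavy.

\subsubsection{Algorithm outline}

For each task $g_z$ we use the span bound $D$ and the parameter $\lambda_1=1/(136SD)$. The corresponding bonus coefficient is $\beta_1=54L/\lambda_1+30D\nu=O(D\nu)$. Set
\[
J=\lceil8S^2L\rceil,\qquad M=KJ(\lceil\log_2T\rceil+1),\qquad\tau=\lceil64S(D+4\beta_1)\rceil .
\]
Thus $M=O(S^3AL^3)$ and $\tau=O(SD\nu)$.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2: \VBOP.} Repeat the following epoch until $T$ users have acted.
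\begin{enumerate}
\item Compute the estimate $(\hP,w)$. Plan $\pi_0$ for the main task, and $\pi_z$ for $g_z$ for every state $z$.
\item For \emph{level} $j=0,1,2,\ldots$, do the following $J$ times.
\begin{enumerate}
\item Draw a state $z$ and a number $U\in\{1,\ldots,\tau\}$ uniformly and independently.
\item Run a batch of $U+2^j$ users. The first $U$ follow $\pi_z$ (the \emph{launch}), and the others follow $\pi_0$ (the \emph{main part}).
\item Update $\tN$. If the noisy load of the epoch is at least $2$, end the epoch.
\end{enumerate}
\end{enumerate}}}\end{center}

\subsubsection{Analysis}

We begin with the two facts about heavy states.

\begin{lemma}\label{lem:hit}
From any state and under any strategy, the expected number of steps until the state is heavy is at most $D+2$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the first step that leads to a heavy state, truncated at an arbitrary finite time. The first $\kappa-1$ steps lead to states that are not heavy, and the gains $\rho_z$ of these states sum to at most $1/2$. Summing~\eqref{eq:super} over them gives $\E\kappa-1\le(\E\kappa+D)/2$.
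\end{proof}

\begin{lemma}\label{lem:launch}
Let the estimate be accurate and let $z$ be heavy. From any state, with probability at least $1/(4S)$, a launch that follows $\pi_z$ ends at $z$ or has load at least $3$.
\end{lemma}
\begin{proof}
Imagine running $\pi_z$ for $\tau$ steps, independently of $U$. Let $\kappa$ be the step at which the load reaches $3$, or $\tau$ if it never does. The load up to $\kappa$ is at most $4$. The event in the lemma occurs if $U>\kappa$, or if $U\le\kappa$ and $g_z(o_U)=1$. Its probability is therefore at least
\[
\frac1\tau\,\E\Big[\tau-\kappa+\sum_{t\le\kappa}g_z(o_t)\Big]
\ge\rho_z-17\lambda_1D-\frac{8D+32\beta_1}\tau
\ge\frac1{2S}-\frac1{8S}-\frac1{8S},
\]
where the first step uses Lemma~\ref{lem:stretch} and $\rho_z\le1$.
\end{proof}

\begin{theorem}\label{thm:vb}
\VBOP\ is $(\eps,\delta)$-SDP and has regret $O\big(L\sqrt{HSAT}+S^{15/2}A^{5/2}L^{11/2}D\sigma\big)$. With probability at least $1-1/T$ it uses $O(S^3AL^3)$ batches.
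\end{theorem}
\begin{proof}
We first define the clean event, then bound the regret of one batch, and finally sum over the batches.

\emph{The clean event.} Call level $j$ of an epoch \emph{safe} if, from every heavy state, $2^j$ steps of $\pi_0$ have load at least $3$ with probability at most $1/2$. This property is determined at the start of the epoch.

Suppose that the estimate is accurate and that level $j$ is unsafe, as witnessed by the heavy state $z$. Each batch of the level selects $z$ with probability $1/S$. By Lemma~\ref{lem:launch}, given the past, the batch has load at least $3$ with probability at least $\frac1S\cdot\frac1{4S}\cdot\frac12$ if it is run to its end. So the probability that all $J$ batches are completed with loads below $3$ is at most $e^{-L}$. At most $T$ levels are ever started. Hence, with probability at least $1-17S^2ATe^{-L}\ge1-1/T$, this never happens and the event of Lemma~\ref{lem:clean} holds. We call this the clean event.

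An epoch has at most $\lceil\log_2T\rceil+1$ levels, and so at most $M/K$ batches. On the clean event, Lemma~\ref{lem:epochs} shows that an $(M+1)$st batch would belong to one of the first $K$ epochs, which is impossible. The same lemma shows that a batch of load at least $3$ ends its epoch, so the algorithm never advances past an unsafe level.

Call a batch \emph{valid} if, at its start, all counts so far have been close, all estimates have been accurate, and the algorithm has not advanced past an unsafe level. Validity depends only on the past. On the clean event all batches are valid, so invalid batches contribute at most $1$ to the regret. There are always at most $M$ valid batches, and they lie in at most $K$ epochs.

\emph{One batch.} Condition on the past at the start of a valid batch of level $j$. Its launch costs at most $\tau$. The \emph{first stretch} of the main part lasts until its own load reaches $3$ or the batch ends (possibly at time $T$). Let $W\le4$ be its load, and say that the batch \emph{overflows} if $W\ge3$.

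After an overflow, any remaining steps (there are none if $j=0$) are divided into cycles. A cycle first waits until the state is heavy. It then has a stretch that lasts until its own load reaches $3$, or $2^{j-1}$ steps have passed, or the batch ends. Level $j-1$ is safe, so given the past such a stretch reaches load $3$ with probability at most $1/2$. Two stretches that do not reach load $3$ exhaust the batch. Hence, given the history up to the overflow, the expected number of cycles is at most $4$.

We apply Lemma~\ref{lem:hit} to every wait and Lemma~\ref{lem:stretch} to every stretch. If $\ell$ is the number of users who act in the batch, its expected regret is at most
\begin{equation}\label{eq:batch}
\tau+8H+17\lambda_0H\,\E\ell+8\beta_0\,\E W+4\,(D+2+8H+32\beta_0)\Pr[\text{overflow}].
\end{equation}

\emph{Summing.} By Lemma~\ref{lem:epochs}, the valid batches of an epoch, except for the last of them, have total load less than $3$. So in each epoch at most one valid batch overflows, and the values of $W$ sum to at most $7$. Summing~\eqref{eq:batch} over the valid batches gives
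\begin{align*}
R(T)&\le1+M(\tau+8H)+17\lambda_0HT+K\big(56\beta_0+4(D+2+8H+32\beta_0)\big)\\
&=O\big(L\sqrt{HSAT}+MSD\nu\big),
\end{align*}
where the second step uses~\eqref{eq:tune}, $H\le D$, $K\le M$ and $\tau=O(SD\nu)$. It remains to substitute the values of $\nu$ and $M$.
\end{proof}

Choosing the better of the two algorithms gives our upper bound.

\begin{corollary}\label{cor:vb}
For all $1\le H\le D\le\infty$ there is an $(\eps,\delta)$-SDP algorithm with regret
\[
\tO\left(\sqrt{HSAT}+\min\left\{S^{15/2}A^{5/2}\,\frac D\eps,\ \ S^{7/3}A^{5/3}\Big(\frac H\eps\Big)^{2/3}T^{1/3}\right\}\right).
\]
\end{corollary}

\section{A matching lower bound}

The only property of the shuffle model used in this section is that the output of each batch is $(\eps,\delta)$-DP. The bound therefore holds even if every batch has its own trusted curator. Let $n=\lceil\log_2(100T)\rceil$.

\begin{theorem}\label{thm:lb}
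There is an absolute constant $c>0$ such that the following holds. Let $H\ge1$, $100(H+n)\le D\le T$ and $\delta\le\eps^2$, and put
\[
\Phi=\frac1{n^2}\min\left\{\frac D\eps,\ \Big(\frac H\eps\Big)^{2/3}T^{1/3},\ \frac H{\eps^2},\ T\right\}.
\]
For every $(\eps,\delta)$-SDP algorithm there is an MDP with $4n$ states, two actions, bias span $H$ and diameter at most $D$, on which $R(T)\ge c\,\Phi-H$.
\end{theorem}

\subsection{Construction outline}

The learner starts in a slightly suboptimal state, and can leave it through a combination lock. An attempt at the lock involves only $n$ users, so privacy forces the learner to make many attempts. It can buy attempts, at a regret of order $D$ each. It can also wait for free attempts, but these are rare and stand out from the noise only in long batches. Long batches are costly in turn, because at a random time the process jumps to a region where the right action is unknown.

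A \emph{lock} with key $u\in\{0,1\}^n$ has states $(i,\text{good})$ for $1\le i\le n$ and $(i,\text{bad})$ for $2\le i\le n$. Its entrance is $(1,\text{good})$. Action $u_i$ leads from $(i,\text{good})$ to $(i+1,\text{good})$. Every other move from position $i$ leads to $(i+1,\text{bad})$. Reaching $(n+1,\text{good})$ means that the attempt \emph{succeeds}, and reaching $(n+1,\text{bad})$ means that it \emph{fails}. In both cases it takes $n$ steps.

Let $c_1=10^{-9}$, $c=c_1/3200$ and $p=c_1\Phi/(HT)$. The MDP has an initial state $x$, a state $y$, and two locks with keys $u$ and $u'$. It also depends on a bit $b$.
\begin{itemize}
\item At $x$, action $0$ enters the first lock with probability $p$ (a \emph{free} attempt), and action $1$ enters it with probability $4/D$ (a \emph{paid} attempt). Otherwise the state remains $x$.
\item The first lock leads to $x$ on failure, and to the entrance of the second lock on success.
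\item The second lock leads to its own entrance on failure, and to $y$ on success.
\item From $y$ the process moves to $x$ with probability $1/(2H)$, and otherwise stays.
\item In every step, independently with probability $1/T$, a \emph{jump} replaces the next state by the entrance of the second lock.
\end{itemize}
Let $h=0$ at $x$ and at the bad states of the first lock, and $h=H$ elsewhere. Define \emph{gaps} $\Delta(s,a)$ as follows. Action $1$ at $x$ has gap $1/4$. The wrong action at a good state of the first lock has gap $H$. Action $1-b$ has gap $1/4$ at every state of the second lock. All other gaps are zero. Rewards are Bernoulli, independent of the next state, with means
\begin{equation}\label{eq:reward}
r(s,a)=\tfrac12+h(s)-P_{sa}h-\Delta(s,a).
\end{equation}

\subsection{Analysis}

We need the fact that the information in one private output grows quadratically with the number of affected users. The \emph{affinity} of distributions with densities $\mu,\mu'$ is $\int\sqrt{\mu\mu'}$. If it is at least $1-\eta$, their total variation distance is at most $\sqrt{2\eta}$.

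\begin{lemma}\label{lem:aff}
Let $\delta\le\eps^2$ and $k\eps\le1$. The outputs of an $(\eps,\delta)$-DP mechanism on two inputs that differ in at most $k$ tuples have affinity at least $1-7k^2\eps^2$.
\end{lemma}
\begin{proof}
Let $\mu,\mu'$ be the output densities and let $\bar\mu=\min\{\mu,e^{k\eps}\mu'\}$. Group privacy gives $\int(\mu-\bar\mu)\le ke^{k\eps}\delta\le3k\delta$. Where $\mu\ge\mu'$, we have
\[
\tfrac12\big(\sqrt\mu-\sqrt{\mu'}\big)^2\le\big(\sqrt\mu-\sqrt{\bar\mu}\big)^2+\big(\sqrt{\bar\mu}-\sqrt{\mu'}\big)^2\le(\mu-\bar\mu)+k^2\eps^2\min\{\mu,\mu'\}.
\]
A symmetric bound holds where $\mu<\mu'$. Integrating, one minus the affinity is at most $6k\delta+k^2\eps^2\le7k^2\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We first check the parameters of the MDP. We have $H/T\le H/D\le0.01$ and $pH\le c_1$. So the means~\eqref{eq:reward} lie in $[0.2,0.5]$ outside $y$, and equal $1-1/(2T)$ at $y$. Every state has an action of gap zero, so $(1/2,h)$ solves~\eqref{eq:bellman} for the main task.

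Without jumps, $x$ can be reached from anywhere in expected time at most $2n+2H$, and every state can be reached from $x$ in expected time at most $D/4+2n$. The sum is at most $D/2$. A jump interrupts such a journey with probability at most $D/(2T)\le1/2$. Restarting after each jump shows that the diameter is at most $D$.

Draw $u,u',b$ uniformly and independently, and let $G=\E\sum_t\Delta(s_t,a_t)$. Summing~\eqref{eq:reward} and using $h(x)=0\le h$ shows that the average regret is at least $G\ge0$. If $pT<80$ then $c\Phi<H$ and we are done. So assume $pT\ge80$, and suppose for contradiction that $G\le c\Phi$.

The \emph{quiet run} is the run in which jumps are suppressed and the reward laws are unchanged. It agrees with the real run until the first jump, and is independent of the jump times. With probability at least $1/4$ there is no jump, so the expected total gap of the quiet run is at most $4c\Phi$. In the quiet run, let $m_j$ be the number of users who act in batch $j$, and let $k_j$ be the number of them who are in the first lock. Call batch $j$ \emph{critical} if an attempt at the first lock succeeds in it, or if
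\begin{equation}\label{eq:budget}
k_1^2+\dots+k_j^2>10^{-5}/\eps^2 .
\end{equation}
Steps 1--3 concern the quiet run.

\emph{Step 1: with probability at most $0.03$, there is a first critical batch and it contains a success.}
Define a \emph{sealed run}, which is like the quiet run except inside the first lock. There, every attempt passes through the $n$ good states whatever the actions are, yields zero rewards, and returns to $x$. We say that such an attempt succeeds if its actions spell $u$, and we define critical batches as before. The sealed run is independent of $u$, so it contains a success with probability at most $T2^{-n}\le0.01$.

Fix $u,u',b$ and all coins of the server, of the environment and of the decision rules, and use them in both runs. Only the coins of the mechanisms remain random. Suppose that the first $j-1$ batches are not critical and have the same outputs in both runs. Then batch $j$ has the same size, rules and mechanism in both. Until a success occurs, attempts begin at the same times and the users at $x$ have the same tuples. In either run, an attempt succeeds exactly when the actions that its users would draw at the good states spell $u$. So the two runs agree on whether batch $j$ contains a success and on whether it is critical. If it is not critical, its two inputs are fixed and differ in at most $k_j$ tuples.

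Consider the sequence of outputs that precede the first critical batch. Along every such sequence $\sum_j7k_j^2\eps^2\le7\cdot10^{-5}$. By Lemma~\ref{lem:aff} and backward induction over the batches, using $(1-\eta)(1-\eta')\ge1-\eta-\eta'$, the laws of this sequence in the two runs have affinity at least $1-7\cdot10^{-5}$. Their total variation distance is thus below $0.02$. The sequence determines whether there is a first critical batch that contains a success. Averaging over what we fixed proves the claim.

\emph{Step 2: with probability at most $0.02$, there is no critical batch.}
By Markov's inequality, with probability at least $0.99$ the total gap is at most $400c\Phi=pTH/8$. Let the successive uses of action $0$ at $x$ read a tape of Bernoulli$(p)$ coins. By a Chernoff bound, with probability at least $1-e^{-pT/16}\ge0.99$ the first $\lceil T/2\rceil$ coins contain at least $pT/4$ ones.

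Assume both events, and suppose that no attempt succeeds. Every completed attempt then has gap $H$, so at most $pT/8+1$ attempts are started. They occupy at most $n(pT/8+1)\le T/4$ steps, since $p\le c_1/n^2$ and $n\le T/100$. Action $1$ is used at $x$ at most $pTH/2\le T/4$ times. Hence action $0$ is used at $x$ at least $T/2$ times, which starts at least $pT/4>pT/8+1$ attempts. This is a contradiction, so some batch is critical.

\emph{Step 3: the batches are long.}
Let $Z$ be the number of paid attempts. The expected number of uses of action $1$ at $x$ is at most $16c\Phi$, so $\E Z\le64c\Phi/D\le64c/(n\eps)$. With probability at least $0.99$ we therefore have $nZ\le2c_1/\eps$.

Let $F_j$ be the number of free attempts started by users of batch $j$. The size $m_j$ is determined before the batch begins, and given the past $F_j$ is dominated by a Binomial$(m_j,p)$ variable. Let $I$ be the set of indices $j$ with $m_1^2+\dots+m_j^2\le\Phi T$. Membership in $I$ is also determined before the batch begins, so
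\[
\E\sum_{j\in I}F_j^2\le p^2\Phi T+pT=\frac{c_1^2\Phi^3}{H^2T}+\frac{c_1\Phi}H\le\frac{2c_1}{n^2\eps^2},
\]
where the last step uses the second and third terms in the definition of $\Phi$. With probability at least $0.99$ we have $n^2\sum_{j\in I}F_j^2\le200c_1/\eps^2$.

By Steps 1 and 2, with probability at least $0.9$ these two bounds hold, the first critical batch $j^*$ exists, and there is no success in batches $1,\ldots,j^*$. In that case $j^*$ satisfies~\eqref{eq:budget}. We claim that $j^*\notin I$.

Split $k_j$ into three parts. The users in paid attempts number at most $nZ$ over all batches together. The users in free attempts started in batch $j$ number at most $nF_j$. The users in a free attempt started in an earlier batch number at most $n$ in each batch, and at most $n\sum_{j\le j^*}F_j$ in the first $j^*$ batches together. If $j^*\in I$, this gives
\[
\sum_{j\le j^*}k_j^2\le3\Big(n^2Z^2+2n^2\sum_{j\le j^*}F_j^2\Big)\le\frac{3(4c_1^2+400c_1)}{\eps^2}<\frac{10^{-5}}{\eps^2},
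\]
contrary to~\eqref{eq:budget}. So with probability at least $0.9$, the quiet run begins with batches that contain no success and satisfy $\sum_jm_j^2>\Phi T$.

\emph{Step 4: long batches are costly.}
For each $t\le T$, the first jump occurs at step $t$ with probability at least $1/(4T)$. Suppose that it does, that no attempt has succeeded by then, and that $i$ users of the current batch are still to act. Nothing so far depends on $(u',b)$, and the rules of these $i$ users are already fixed. So they leave the second lock with probability at most $T2^{-n}\le0.01$.\footnote{Further jumps only restart an attempt. For each of the at most $T$ possible starting times, the actions that would be drawn at the good states spell $u'$ with probability $2^{-n}$.} Their states and actions are independent of $b$, so their expected total gap is at least $0.99\cdot i\cdot\frac12\cdot\frac14\ge i/9$.

As $t$ ranges over batch $j$, the values of $i$ sum to $m_j(m_j-1)/2$. By Step 3,
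\[
G\ge\frac1{4T}\cdot\frac19\cdot0.9\cdot\frac{\Phi T-T}2=\frac{\Phi-1}{80}.
\]
Since $pT\ge80$ implies $\Phi\ge80/c_1$, this contradicts $G\le c\Phi$.
\end{proof}

\begin{corollary}\label{cor:lb}
Let $S\ge4n$, $A\ge10$, $200n\le H\le D\le\infty$, $T\ge HSA$ and $\delta\le\eps^2$. Over MDPs with at most $S$ states, at most $A$ actions, bias span at most $H$ and diameter at most $D$, every $(\eps,\delta)$-SDP algorithm has worst-case regret
\[
\Omega\left(\sqrt{HSAT}+\frac1{\log^2T}\min\left\{\frac D\eps,\ \Big(\frac H\eps\Big)^{2/3}T^{1/3},\ T\right\}\right).
\]
\end{corollary}
\begin{proof}
Theorem 5 of~\cite{JOA} states that for integers $S,A\ge10$, $D_0\ge20\log_AS$ and $T\ge D_0SA$, every algorithm has regret at least $0.015\sqrt{D_0SAT}$ on some MDP with $S$ states, $A$ actions and diameter $D_0$. Taking $D_0=\lfloor H\rfloor$ gives the first term.

For the second, apply Theorem~\ref{thm:lb} with $H/200$ and $\min\{D,T\}$ in place of $H$ and $D$. The subtracted term is at most $\sqrt{HT}$. The term $H/\eps^2$ can be dropped from the minimum, because
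\[
(H/\eps)^{2/3}T^{1/3}=\big(\sqrt{HT}\big)^{2/3}\big(H/\eps^2\big)^{1/3}\le\max\big\{\sqrt{HT},\ H/\eps^2\big\}.\qedhere
\]
\end{proof}

\section{Conclusion and future work}

Up to logarithms and polynomial factors in $S$ and $A$, shuffle privacy adds $\min\{D/\eps,(H/\eps)^{2/3}T^{1/3}\}$ to the minimax regret of average-reward MDPs, whereas a trusted server needs to add only $H/\eps$. The conclusion of~\cite{TKMS21}, that the cost of shuffling is additive and polylogarithmic in $T$, therefore extends to MDPs of bounded diameter. It fails if only the bias span is bounded.

Our exponents of $S$ and $A$ in the privacy term are large, and we have not determined the right ones. It is also open whether the minimum in Corollary~\ref{cor:vb} can be attained without knowing $D$.

\appendix
\section{Planning in polynomial time}\label{app}

Fix a task $g$ and let $\mathcal Bf(s)=\max_a\big(\hP_{sa}(g+f)+\beta_gw(s,a)\big)$. This operator is monotone, and $\rho\le1$ is feasible exactly when $\rho+f\le\mathcal Bf$ for some $f\in[0,2H_g]^S$. The value $0$ is feasible, with $f=0$.

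To test a value $\rho$, start from $f\equiv2H_g$ and repeat $f\gets\min\{f,\mathcal Bf-\rho\}$. Reject if a coordinate becomes negative. Accept if the next update would lower no coordinate by more than $\lambda_g/2$. In that case $\rho-\lambda_g/2$, the current $f$ and a maximizing policy satisfy~\eqref{eq:plan}.

Each update lowers $\sum_sf(s)$ by more than $\lambda_g/2$, so the test ends after $O(SH_g/\lambda_g)$ updates. If $\rho$ is feasible with witness $f^*$, monotonicity keeps $f\ge f^*\ge0$ throughout, so the test accepts. We test all multiples of $\lambda_g/2$ in $[0,1]$ and keep the largest accepted one. The resulting triple is within $\lambda_g$ of the largest feasible value, and the running time is polynomial in $S$, $A$, $H_g$ and $1/\lambda_g$.

\end{document}
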